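# Unconfused Multiclass Algorithms for Unknown and Singular Confusion Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a $Q$-class linear classifier with margin $\theta$ when the labels are corrupted according to a confusion matrix. The algorithm of Louche and Ralaivola (2013), like later loss-correction methods, must be given this matrix and must invert it. We show that both requirements can be dropped at quasi-polynomial cost. Our algorithm, BUMA (Blind Unconfused Multiclass Algorithm), sees only noisy examples. It recovers the true classes up to renaming, for every input distribution and with no bound on the noise rate. Its running time is quasi-polynomial in $Q$ and in the inverses of the margin, the accuracy and a conditioning parameter, provided the matrix has distinct columns and at most polylogarithmic corank. Statistical query lower bounds show that larger corank cannot be handled in such time, and that polynomial time is already out of reach at corank two. They hold even when the matrix is known.

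## 1. Introduction

**Context.** An input $x\in\mathbb R^d$ has a true class $t(x)\in\mathcal Q=\{1,\dots,Q\}$, computed by a linear classifier with margin $\theta$. The learner observes a label $Y$ with
$$\mathbb P(Y=p\mid x)=C_{p\,t(x)},$$
where $C$ is the *confusion matrix*, and wants to predict $t$. Bylander (1994) and Blum et al. (1996) solved the two-class problem with random label flips. Louche and Ralaivola (2013) extended their approach to $Q$ classes: their algorithm UMA multiplies empirical averages by $C^{-1}$ and passes the result to an ultraconservative learner (Crammer and Singer, 2003). It needs $C$ to be known and invertible, and its authors asked what can be learned under a weaker condition than invertibility.

Both needs have persisted. A single unknown noise rate can be found by trying values on a grid (Kearns, 1998), but a grid of confusion matrices has size exponential in $Q^2$. Many estimators of $C$ have therefore been proposed. They rely on fitting the noisy class probabilities (Patrini et al., 2017; Li et al., 2021), on nearest neighbours sharing a class (Zhu et al., 2021), or on selective classification (de Juan et al., 2026). To our knowledge, none has a subexponential running time guarantee in our setting. Another option is to treat each class as an intersection of halfspaces. The known bounds for this are exponential in $Q$ or in $1/\sqrt\theta$ (Klivans and Servedio, 2008; Beygelzimer et al., 2019). For singular matrices, Diakonikolas et al. (2025) proved a superpolynomial statistical query lower bound with three classes and no margin assumption.

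Singular matrices arise in ordinary situations.

**Example 1.** Suppose an even number $Q\ge4$ of classes lie on a cycle, as hues or orientations do. An annotator reports the right class with probability $1/2$ and each of its two neighbours with probability $1/4$. The eigenvalues of $C$ are $\cos^2(\pi j/Q)$ for $0\le j<Q$, and one of them is zero. So UMA cannot be run, even by a learner who knows exactly how the annotator behaves.

**Contributions.** Suppose that the columns of $C$ are at distance at least $\sigma$ from one another and that at most $r$ singular values of $C$ are below $\sigma$. For a target error $\varepsilon$, let $N=Q/(\sigma\theta\varepsilon)$. Our main result, Theorem 1, is an algorithm that is not given $C$ and learns a linear classifier in time
$$d\cdot N^{O(\log^2(2/\theta))}\quad\text{if } r=0,\qquad\qquad d\cdot 2^{\mathrm{poly}(r,\log N)}\quad\text{in general.}$$
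The diagonal of $C$ plays no role, so the observed label may be wrong almost all the time. Example 1 is covered with $r=1$ and $\sigma=4/Q^2$.

Theorem 8 shows that the form of the general bound cannot be improved by statistical query algorithms. They need $N^{\Omega(r)}$ queries or inverse tolerance, and $N^{\Omega(\log N)}$ already for $r=2$. We do not settle whether polynomial time is possible for $r\in\{0,1\}$.

**Organization of the paper.** Section 2 gives the assumptions. Section 3 presents and analyses BUMA. Section 4 contains the lower bounds, with one lemma proved in Appendix A.

## 2. Setting and Problem

### 2.1 Noisy Labels with an Unknown Confusion Matrix

Norms are Euclidean and $Q\ge2$. The input $X$ follows an arbitrary unknown distribution on the unit ball of $\mathbb R^d$.

**Assumption 1 (Margin $\theta$).** There are $\theta\in(0,1]$ and vectors $w_1^*,\dots,w_Q^*$ of norm at most $1$ such that, almost surely,
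$$\langle w^*_{t(X)}-w^*_q,X\rangle\ge\theta\qquad\text{for all }q\ne t(X).$$

We call a point of the unit ball *admissible* if it satisfies these inequalities.

Let $\Delta\subset\mathbb R^Q$ be the probability simplex, with vertices $e_1,\dots,e_Q$. Let $c_q\in\Delta$ be the $q$th column of $C$. The noise model says that
$$\mathbb E[e_Y\mid X]=c_{t(X)}.\tag{1}$$

**Assumption 2 (Corank $r$ at scale $\sigma$).** There are $r\in\{0,\dots,Q-1\}$ and $\sigma\in(0,1]$ such that $\|c_p-c_q\|\ge\sigma$ for all $p\neq q$, and at most $r$ singular values of $C$ are smaller than $\sigma$.

Some separation of the columns is necessary, since the labels cannot distinguish two classes with the same column. Every invertible $C$ satisfies Assumption 2 with $r=0$ and $\sigma$ equal to its least singular value.

### 2.2 Problem: Learning a Linear Classifier from the Noisy Data Alone

The learner receives independent copies of $(X,Y)$ and the parameters $\theta,\sigma,r$ and $\varepsilon\in(0,1)$. It receives neither $C$ nor any clean label. Renaming the classes and permuting the columns of $C$ accordingly does not change the law of $(X,Y)$. We therefore measure the error of $h:\mathbb R^d\to\mathcal Q$ by
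$$\operatorname{err}(h)=\min_{\pi}\ \mathbb P\big(\pi(h(X))\ne t(X)\big),$$
where $\pi$ ranges over the permutations of $\mathcal Q$. Section 3.5 explains how to recover the names when they are identifiable.

## 3. BUMA: Blind Unconfused Multiclass Algorithm

### 3.1 Main Result and High Level Justification

BUMA first learns a predictor of the vector $c_{t(x)}$. It then groups inputs with similar predictions and runs a Perceptron on the groups. The first stage uses the kernel
$$\kappa(z,z')=\frac1{1-\langle z,z'\rangle/4}$$
on pairs $z=(m,x)$ made of a *current prediction* $m\in\Delta$ and an input $x$. We write $\operatorname{Proj}_\Delta$ for Euclidean projection onto $\Delta$.

> **Algorithm 1 (BUMA).**
>
> **Input:** noisy examples $(x_i,y_i)_{i\le n}$, and $n'=\lceil6Q/(\theta^2\varepsilon)\rceil$ further unlabelled inputs.
>
> 1. Let $g_1$ be the constant function $(1/Q,\dots,1/Q)$, and let $\eta=1/\sqrt n$.
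> 2. For $i=1,\dots,n$, set $z_i=(g_i(x_i),x_i)$ and define
> $$g_{i+1}(x)=\operatorname{Proj}_\Delta\Big[g_i(x)+\eta\,\kappa\big((g_i(x),x),z_i\big)\big(e_{y_i}-g_i(x_i)\big)\Big].$$
> 3. Let $\bar g=\frac1n\sum_{i\le n}g_i$. Start with no open label.
> 4. Process the unlabelled inputs $x$ one per round.
>    - If no open label $j$ has $\|\bar g(x)-\hat c_j\|<\sigma/2$, open the next label $j$, with $\hat c_j=\bar g(x)$ and $w_j=0$.
>    - Otherwise take such a label $j$. If another open label $j'$ has $\langle w_{j'},x\rangle\ge\langle w_j,x\rangle$, add $x$ to $w_j$ and subtract $x$ from $w_{j'}$.
> 5. Output the vectors $\hat c_j$ and the classifier $h(x)=\arg\max_j\langle w_j,x\rangle$ held just before a uniformly random round. (If no label was open then, or if more than $Q$ labels were ever opened, output any classifier.)

Throughout, $N=Q/(\sigma\theta\varepsilon)$ and $L=\lceil\log_2(2/\theta)\rceil$. All constants hidden in $O(\cdot)$ are absolute.

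**Theorem 1.** *Under Assumptions 1 and 2, a sample size*
$$n=N^{O\left((r+1)^4L^2+r^6L^3\right)}$$
*suffices for BUMA to output a linear classifier with $\mathbb E\operatorname{err}(h)\le\varepsilon$. With probability at least $1-\varepsilon$, the open labels correspond to distinct true classes and each $\hat c_j$ is within $\varepsilon$ of the corresponding column of $C$. The algorithm uses $O(n^2(d+Q\log Q))$ arithmetic operations.*

The update in step 2 is of a known type. Correcting a predictor along tests that depend on its own output is the principle of defensive forecasting (Vovk et al., 2005) and multicalibration (Hébert-Johnson et al., 2018); see Tang et al. (2025) for a kernel version. The kernel is, up to scaling, that of Shalev-Shwartz et al. (2011). Such updates make the residual $c_{t(X)}-g(X)$ nearly uncorrelated with every polynomial in $(g(X),X)$ whose coefficients are not too large.

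The new part is the proof that this forces $g$ to be correct. For a polynomial map $\Phi$ with values in $\mathbb R^Q$, define its *gain*
$$\Gamma_\Phi(m,x)=\langle\Phi(m,x),\,c_{t(x)}-m\rangle .$$
We construct a $\Phi$ with quasi-polynomial coefficients such that $\Gamma_\Phi(m,x)\ge\|m-c_{t(x)}\|^2-\varepsilon$ for all $m\in\Delta$ and all admissible $x$. This map depends on $C$ and on the $w_q^*$, and it appears only in the analysis.

The point is that $\Phi$ does not have to identify the true class. Suppose $C$ is invertible, and that $C^{-1}m$ has two nonzero coordinates $u$ and $v$. Comparing $\langle w_u^*,x\rangle$ with $\langle w_v^*,x\rangle$ names one of these two classes that is certainly wrong, and whose coordinate should have been zero. So one comparison refutes the prediction, however large $Q$ is. We show that for corank $r$, comparisons among $3r+4$ classes suffice.

We measure the coefficients of a polynomial as follows. A polynomial $f$ in $z=(m,x)$ can be written uniquely as $\sum_j\langle A_j,(z/2)^{\otimes j}\rangle$ with symmetric tensors $A_j$. Its *weight* is $\operatorname{wt}(f)=\sum_j\|A_j\|_F$. The weight of a polynomial map is the sum of the weights of its coordinates. We use three facts.

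- Weight is subadditive. It is also submultiplicative, because symmetrizing a tensor does not increase its Frobenius norm.
- We have $\operatorname{wt}(\langle v,z\rangle)=2\|v\|$. For an orthogonal projection $\Pi$ of $\mathbb R^Q$ and for $c\in\Delta$, we have $\operatorname{wt}(\Pi m)\le2Q$, $\operatorname{wt}(\|\Pi m\|^2)\le4Q$ and $\operatorname{wt}(\|m-c\|^2)\le9Q$.
- On the ball $\|z\|\le\sqrt2$, which contains all our pairs, $f$ is bounded by $\operatorname{wt}(f)$ and is $\operatorname{wt}(f)$-Lipschitz. Indeed, the gradient of its $j$th term has norm at most $j2^{-(j+1)/2}\|A_j\|_F\le\|A_j\|_F$.

### 3.2 A Wrong Prediction Is Refuted by a Few Classes

For $S\subseteq\mathcal Q$, let $\Pi_S$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{c_q:q\notin S\}$. Then
$$\Pi_Sc_q=0\ \text{ for }q\notin S,\qquad\qquad\|\Pi_Sm\|\le\|\Pi_{S'}m\|\ \text{ for }S\subseteq S'.\tag{2}$$
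If the true class is known to lie outside $S$, then $\Pi_Sm\ne0$ proves that the prediction $m$ is wrong. Put
$$\alpha=\frac{\sigma}{5Q^2},\qquad k=3r+4,\qquad \operatorname{dist}(m)=\min_q\|m-c_q\|.$$

**Proposition 2.** *Let $m\in\Delta$.*

*(i) For each $u\in\mathcal Q$ there is a set $S_u\not\ni u$ with $|S_u|\le r+1$ and $\|\Pi_{S_u}m\|\ge\alpha\|m-c_u\|$.*

*(ii) There is a nonempty set $T$ with $|T|\le k$ such that $\|\Pi_{T\setminus\{u\}}m\|\ge\alpha\operatorname{dist}(m)$ for all $u\in T$.*

**Proof.** We first choose $Q-r$ well-conditioned columns. Let $V$ be the span of the right singular vectors for the $Q-r$ largest singular values of $C$. Every $v\in V$ equals $C^\top b$ for some $b$ with $\|b\|\le\|v\|/\sigma$.

Let the columns of $M\in\mathbb R^{Q\times(Q-r)}$ be a basis of $V$. Choose a set $A$ of $Q-r$ rows that maximizes $|\det M_A|$, and let $Z=\mathcal Q\setminus A$. By Cramer's rule, all entries of $MM_A^{-1}$ lie in $[-1,1]$. The columns of this matrix belong to $V$, and its rows indexed by $A$ form the identity. Hence there are vectors $b_q$, $q\in A$, with
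$$\langle b_q,c_p\rangle=\mathbf 1[p=q]\quad(p,q\in A),\qquad\|b_q\|\le\beta:=\sqrt Q/\sigma .$$
Project each $b_q$ onto $\operatorname{span}\{c_p:p\in A\}$. This preserves both properties and gives
$$v=\Pi_Zv+\sum_{q\in A}\langle b_q,v\rangle c_q\qquad\text{for all }v\in\mathbb R^Q.\tag{3}$$

(i) If $m=c_u$, take $S_u=\emptyset$. Otherwise let $\delta=\alpha\|m-c_u\|$ and consider the intervals
$$I_0=\{\lambda\in\mathbb R:\|\Pi_Z(m-\lambda c_u)\|\le\delta\},\qquad I_q=\{\lambda\in\mathbb R:|\langle b_q,m-\lambda c_u\rangle|\le\beta\delta\}\quad(q\in A).$$
Suppose they had a common point $\lambda$. Then (3) gives $\|m-\lambda c_u\|\le2Q\beta\delta$. Summing the coordinates gives $|1-\lambda|\le2Q^{3/2}\beta\delta$. Therefore $\|m-c_u\|\le4Q^{3/2}\beta\delta=\frac45\|m-c_u\|$, a contradiction.

By Helly's theorem on the line, there is $J\subseteq A$ with $|J|\le2$ and $I_0\cap\bigcap_{q\in J}I_q=\emptyset$. If $u\in A$, we can take $|J|\le1$, because then $I_u$ is nonempty and every other interval is either empty or all of $\mathbb R$. Set $S_u=(Z\cup J)\setminus\{u\}$. Whether $u\in A$ or $u\in Z$, we get $|S_u|\le r+1$.

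If $\|\Pi_{S_u}m\|\le\delta$, we can write $m=\lambda c_u+v+e$ with $v\in\operatorname{span}\{c_q:q\in A\setminus J\}$ and $\|e\|\le\delta$. Since $\Pi_Zv=0$ and $\langle b_q,v\rangle=0$ for $q\in J$, this $\lambda$ lies in $I_0\cap\bigcap_{q\in J}I_q$. That set is empty, so $\|\Pi_{S_u}m\|>\delta$.

(ii) Fix $u_0\in A$ and let $T=\{u_0\}\cup S_{u_0}\cup\bigcup_{u\in S_{u_0}}S_u$. The set $S_{u_0}$ has at most one element outside $Z$, and every $S_u$ has at most two. So $|T|\le r+2+2(r+1)=k$. The set $T\setminus\{u\}$ contains $S_u$ if $u\in S_{u_0}$, and contains $S_{u_0}$ otherwise. Now apply (2) and (i). ∎

Next we need polynomials in $x$ that single out the best class of a small set. We use the construction of Newman (1964) and clear denominators as in Beigel et al. (1995).

**Proposition 3.** *Let $T\subseteq\mathcal Q$ have size $j\ge1$, and let $\mu\ge1$ be an integer. There are polynomials $D(x)$ and $\omega_u(x)$, $u\in T$, each of weight at most $2^{6\mu L^2j(j-1)}$, such that for every admissible $x$:*

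*(a) $D\ge1$, and $\omega_u\ge0$ for all $u\in T$;*

*(b) $\omega_{u^*}\ge2^{-j}D$ if $u^*$ maximizes $\langle w_u^*,x\rangle$ over $u\in T$;*

*(c) $\omega_u\le9^{-\mu}D$ if $t(x)\in T\setminus\{u\}$.*

**Proof.** Let $P(s)=\prod_{i=0}^L(1+2^is)^{2\mu}$, which is nonnegative. For $s\ge0$ we have $P(s)\ge\max\{1,P(-s)\}$. For $s\in[\theta/2,1]$, some $i\le L$ has $2^is\in[1,2]$, and then $|1-2^is|\le(1+2^is)/3$. So $P(-s)\le9^{-\mu}P(s)$ for such $s$.

Put $P_{uv}=P(\langle w_u^*-w_v^*,x\rangle/2)$, and define
$$D=\prod_{\{u,v\}\subseteq T,\ u\ne v}(P_{uv}+P_{vu}),\qquad\qquad\omega_u=D\prod_{v\in T\setminus\{u\}}\frac{P_{uv}}{P_{uv}+P_{vu}},$$
where empty products equal $1$. The denominators cancel, so $\omega_u$ is a polynomial. Properties (a), (b) and (c) follow from the inequalities for $P$ and from Assumption 1.

Finally, $\operatorname{wt}(P_{uv})\le\prod_{i=0}^L2^{2\mu(i+2)}=2^{\mu(L+1)(L+4)}\le2^{10\mu L^2}$. Each of $D$ and $\omega_u$ is a product of $j(j-1)/2$ factors of weight at most $2^{12\mu L^2}$. ∎

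### 3.3 The Error Is Bounded by the Gain of a Polynomial

Proposition 3 controls the $\omega_u$ only relative to $D$, and $D$ varies enormously with $x$. A small relative error where $D$ is large could outweigh the whole gain where $D$ is small. The next proof prevents this with a factor that depends on the prediction and is very small wherever the gain can be negative.

**Proposition 4.** *For every $\rho\in(0,1]$ there is a polynomial map $\Xi$ of weight at most $(\alpha\rho)^{-O(k^3L^2)}$ such that, for all $m\in\Delta$ and all admissible $x$,*
$$\Gamma_\Xi(m,x)\ge\mathbf 1[\operatorname{dist}(m)\ge\rho]-\rho .$$

**Proof.** Set
$$\gamma=\alpha\rho,\qquad\mu=\lceil2k\log_2(1/\gamma)\rceil,\qquad\tau=10k^2L^2,\qquad\Lambda=\gamma^{-18k^3L^2}.$$
Since $\gamma\le1/(5Q^2)\le1/20$, we have $k9^{-\mu}\le k\gamma^{6k}\le2^{-k-1}\gamma^{4k}$ and $\mu\le3k\log_2(1/\gamma)$.

Fix a nonempty $T$ with $|T|\le k$, and take $D$ and $\omega_u$ from Proposition 3. Their weights, and hence their values, are at most $\Lambda$. Write $\delta_u=\|\Pi_{T\setminus\{u\}}m\|\le1$ and define the polynomials
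$$K(m)=\prod_{u\in T}\delta_u^{2\tau},\qquad\qquad\Xi_T(m,x)=-K(m)\sum_{u\in T}\omega_u(x)\,\Pi_{T\setminus\{u\}}m .$$
With $t=t(x)$, the gain is
$$\Gamma_{\Xi_T}=K\sum_{u\in T}\omega_u\Big(\delta_u^2-\langle m,\Pi_{T\setminus\{u\}}c_t\rangle\Big).$$
By (2), the inner product vanishes unless $t\in T\setminus\{u\}$. In that case it is at most $1$, and $\omega_u\le9^{-\mu}D$. Let $u^*$ be a class of highest score in $T$. Then
$$\Gamma_{\Xi_T}\ \ge\ KD\big(2^{-k}\delta_{u^*}^2-k9^{-\mu}\big)\ \ge\ 2^{-k-1}KD\big(2\delta_{u^*}^2-\gamma^{4k}\big).\tag{4}$$

Let $\nu=2^{-k-1}\gamma^{2k\tau+2}$. Inequality (4) has two consequences.

1. If $\delta_u\ge\gamma$ for all $u\in T$, then $K\ge\gamma^{2k\tau}$, and so $\Gamma_{\Xi_T}\ge\nu$.
2. In all cases $\Gamma_{\Xi_T}\ge-\nu\gamma^{2k^3L^2}$. Indeed, if $\delta_{u^*}\ge\gamma^{2k}$, the right side of (4) is nonnegative. Otherwise $K\le\gamma^{4k\tau}$, and the right side of (4) is at least
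$$-2^{-k-1}\gamma^{4k\tau+4k}\Lambda\ \ge\ -\nu\gamma^{2k\tau}\Lambda\ =\ -\nu\gamma^{2k^3L^2}.$$

Let $\Xi=\nu^{-1}\sum_T\Xi_T$, summing over all nonempty sets of size at most $k$. There are at most $Q^k\le\gamma^{-k}$ of them. By item 2, the negative contributions to $\Gamma_\Xi$ have total size at most $\gamma^{2k^3L^2-k}\le\gamma\le\rho$. If $\operatorname{dist}(m)\ge\rho$, Proposition 2(ii) provides a set to which item 1 applies, and that set contributes at least $1$. Finally,
$$\operatorname{wt}(\Xi)\le\nu^{-1}Q^k\,(4Q)^{k\tau}\,k\Lambda\cdot2Q\le\gamma^{-O(k^3L^2)}.\qquad∎$$

The map $\Xi$ detects predictions that are far from every column of $C$. We also need to detect a prediction equal to the wrong column.

**Proposition 5.** *There is a polynomial map $\Psi$ of weight at most $B_0=(Q/\sigma)^{O(r+1)}2^{O(r^3L^2)}$ such that, for all $q\in\mathcal Q$ and all admissible $x$,*
$$\Gamma_\Psi(c_q,x)\ge\mathbf 1[q\ne t(x)].$$

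**Proof.** For each nonempty $T$ with $|T|\le r+1$, take $\omega_u$ from Proposition 3 with $\mu=r+1$. Let $v_u=\Pi_Tc_u/\|\Pi_Tc_u\|$, or $v_u=0$ if $\Pi_Tc_u=0$. Define
$$\Psi_T(m,x)=\Big(\prod_{u\in T}\|m-c_u\|^2\Big)\sum_{u\in T}\omega_u(x)\,v_u .$$
Let $m=c_q$ and $t=t(x)$. If $q\in T$, the product vanishes. If $q\notin T$, the product is at least $\sigma^{2r+2}$, and (2) gives $\langle v_u,c_t-c_q\rangle=\langle v_u,\Pi_Tc_t\rangle$. The gain is then zero if $t\notin T$. In the remaining case, $q\notin T$ and $t\in T$,
$$\Gamma_{\Psi_T}(c_q,x)\ \ge\ \sigma^{2r+2}\,\|\Pi_Tc_t\|\Big(\omega_t-\sum_{u\ne t}\omega_u\Big)\ \ge\ 2^{-r-2}\sigma^{2r+2}\,\|\Pi_Tc_t\|,$$
because $\omega_t-\sum_{u\ne t}\omega_u\ge(2^{-r-1}-r9^{-r-1})D\ge2^{-r-2}$. So every $\Psi_T$ has nonnegative gain at $c_q$.

Suppose $q\ne t$. Proposition 2(i), with $m=c_t$ and $u=q$, gives a set $T\not\ni q$ with $|T|\le r+1$ and $\|\Pi_Tc_t\|\ge\alpha\sigma$. By (2), this set contains $t$. Hence $\Psi=2^{r+2}\alpha^{-1}\sigma^{-2r-3}\sum_T\Psi_T$ has the required gain. Its weight is at most
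$$2^{r+2}\alpha^{-1}\sigma^{-2r-3}\cdot Q^{r+1}\cdot(9Q)^{r+1}\cdot(r+1)Q\cdot2^{6r(r+1)^2L^2}.\qquad∎$$

Combining the two maps gives the polynomial announced in Section 3.1.

**Proposition 6.** *For every $\varepsilon_0\in(0,1)$ there is a polynomial map $\Phi$ of weight at most*
$$B(\varepsilon_0)=\Big(\frac Q{\sigma\varepsilon_0}\Big)^{O((r+1)^4L^2)}\,2^{O(r^6L^4)}$$
*such that $\|m-c_{t(x)}\|^2\le\Gamma_\Phi(m,x)+\varepsilon_0$ for all $m\in\Delta$ and all admissible $x$.*

**Proof.** We may assume $B_0\ge1$. Apply Proposition 4 with $\rho=\varepsilon_0/(24B_0)$. Let $t=t(x)$, and let $c_q$ be a column nearest to $m$.

The map $\Psi$ is bounded by $B_0$ and is $B_0$-Lipschitz, and $\Delta$ has diameter $\sqrt2$. So $\Gamma_\Psi(\cdot,x)$ is $3B_0$-Lipschitz on $\Delta$, and Proposition 5 gives
$$\mathbf 1[q\ne t]\le\Gamma_\Psi(m,x)+3B_0\operatorname{dist}(m).$$
Considering the cases $q=t$ and $q\ne t$ separately, we obtain
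$$\|m-c_t\|^2\ \le\ 2\cdot\mathbf 1[q\ne t]+2\operatorname{dist}(m)\ \le\ 2\Gamma_\Psi(m,x)+8B_0\operatorname{dist}(m).$$
By Proposition 4,
$$\operatorname{dist}(m)\le\rho+2\cdot\mathbf 1[\operatorname{dist}(m)\ge\rho]\le3\rho+2\Gamma_\Xi(m,x).$$
So $\Phi=2\Psi+16B_0\Xi$ satisfies the inequality. Its weight is at most $(24B_0/(\alpha\varepsilon_0))^{O(k^3L^2)}$, which has the stated form. ∎

### 3.4 Convergence

For $g:\mathbb R^d\to\Delta$, let $\mathcal E(g)=\mathbb E_X\|g(X)-c_{t(X)}\|^2$.

**Proposition 7.** *For every $\varepsilon_0\in(0,1)$, the predictor $\bar g$ of step 3 satisfies $\mathbb E\,\mathcal E(\bar g)\le\varepsilon_0+3B(\varepsilon_0)\,n^{-1/4}$.*

**Proof.** Let $\psi(z)=\bigoplus_{j\ge0}(z/2)^{\otimes j}$. For $\|z\|,\|z'\|\le\sqrt2$ we have $\langle\psi(z),\psi(z')\rangle=\kappa(z,z')\in(0,2]$. Define
$$G(g)=\mathbb E_X\big[(c_{t(X)}-g(X))\otimes\psi(g(X),X)\big].$$
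Every polynomial $f$ equals $\langle a,\psi(\cdot)\rangle$ for some $a$ with $\|a\|\le\operatorname{wt}(f)$. Proposition 6 and the Cauchy–Schwarz inequality therefore give
$$\mathcal E(g)\le\varepsilon_0+B(\varepsilon_0)\,\|G(g)\|.\tag{5}$$

Projection onto $\Delta$ does not increase the distance to $c_{t(X)}$, and the step taken before projection has squared norm at most $8\eta^2$. Hence
$$\mathcal E(g_{i+1})\le\mathcal E(g_i)-2\eta\,\big\langle G(g_i),\,(e_{y_i}-g_i(x_i))\otimes\psi(z_i)\big\rangle+8\eta^2 .$$
The example $(x_i,y_i)$ is independent of $g_i$. By (1), the conditional expectation of $(e_{y_i}-g_i(x_i))\otimes\psi(z_i)$ given $g_i$ is $G(g_i)$. Taking expectations, summing over $i$ and using $\mathcal E(g_1)\le1$, we get
$$\frac1n\sum_{i=1}^n\mathbb E\|G(g_i)\|^2\le\frac{1+8\eta^2n}{2\eta n}=\frac9{2\sqrt n}.$$
Now average (5) over $g_1,\dots,g_n$, and apply Jensen's inequality and the convexity of $\mathcal E$. ∎

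### 3.5 Recovering the Classes

**Proof of Theorem 1.** Take $\varepsilon_0=\varepsilon^3\sigma^2/(64n')$ and $n\ge(3B(\varepsilon_0)/\varepsilon_0)^4$. Since $1/\varepsilon_0\le N^{O(1)}$ and $2^L\le N^2$, an $n$ of the stated size suffices. Proposition 7 gives $\mathbb E\,\mathcal E(\bar g)\le2\varepsilon_0$. By Markov's inequality and a union bound, with probability at least $1-\varepsilon/2$ all $n'$ unlabelled inputs satisfy
$$\|\bar g(x)-c_{t(x)}\|<\varepsilon\sigma/4.\tag{6}$$
On this event, two of these inputs have predictions at distance less than $\sigma/2$ exactly when they have the same true class. This proves the claim about the vectors $\hat c_j$. It also shows that step 4 then coincides with an *ideal run*, which groups the inputs by their true classes.

The ideal run is a multiclass Perceptron, to which the argument of Crammer and Singer (2003) applies. Index its vectors by true classes, let $W$ be the matrix they form, and let $W^*=[w_1^*\cdots w_Q^*]$. An update increases $\langle W^*,W\rangle$ by at least $\theta$ and $\|W\|_F^2$ by at most $2$. Since $\|W^*\|_F^2\le Q$, there are at most $2Q/\theta^2$ updates. At most $Q$ rounds open a label.

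In the ideal run, the error of the classifier held before a round is at most the conditional probability that this round opens a label or makes an update. So the output of the ideal run has expected error at most $3Q/(\theta^2n')\le\varepsilon/2$. Adding the probability that (6) fails gives $\mathbb E\operatorname{err}(h)\le\varepsilon$.

The values $g_1(x),\dots,g_n(x)$ are computed by replaying the stored updates, at a cost of $O(d+Q\log Q)$ per update. This is done for $n+n'\le2n$ inputs and dominates the running time. ∎

The vectors $\hat c_j$ also give the names of the classes in the usual situations. If $C$ is known, assign to label $j$ the class whose column is nearest to $\hat c_j$. If $C$ is unknown but $C_{qq}\ge C_{pq}+\varepsilon$ for all $p\ne q$, as in Example 1 with $\varepsilon\le1/4$, assign the index of the largest coordinate of $\hat c_j$. Both rules are correct whenever (6) holds.

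## 4. Lower Bounds

A statistical query (SQ) algorithm (Kearns, 1998) adaptively chooses functions $\varphi$ with values in $[-1,1]$. For each one it receives $\mathbb E\,\varphi(X,Y)$ up to an adversarial error, whose maximum size is called the *tolerance*.

**Theorem 8.** *In each case below there is a confusion matrix $C$ satisfying Assumption 2 with the following property. Consider any SQ algorithm that knows $C$ and makes at most $\theta^{-s/4}$ queries of tolerance $\theta^{s/4}$. Then for some instance satisfying Assumption 1 in dimension $d\le\theta^{-2}$, and some valid answers, its output has $\mathbb E\operatorname{err}(h)>\theta$.*

*(a) For every $r\ge1$: $Q=r+2$, $\sigma=1/(3Q)$, $s=r$, and $1/\theta$ any integer at least $(20Q)^5$.*

*(b) For $r=2$: $Q=4$, $\sigma=1/3$ and $s=\Omega(\log(1/\theta))$, along a sequence of margins $\theta\to0$.*

With $\varepsilon=\theta$, the quantity $N$ is polynomial in $1/\theta$ in both cases. So the bounds are $N^{\Omega(r)}$ and $N^{\Omega(\log N)}$.

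Both parts hide a small instance among many irrelevant coordinates. A *gadget of order $s\ge1$* consists of a labelling $t_0:\{\pm1\}^\ell\to\mathcal Q$, a function $p:\{\pm1\}^\ell\to[0,2]$ and numbers $a_q\in[-1,1]$. We require that all Fourier coefficients of degree less than $s$ vanish, both for $p-1$ and for $p\cdot a_{t_0}$. In particular, $p$ is a probability density with respect to the uniform law. Set
$$c_q=\Big(\frac{1+a_q}2,\frac{1-a_q}2,0,\dots,0\Big),\qquad\qquad\zeta=\max_q\ |a_q|\,\mathbb P_p(t_0=q).$$

For $J\in\{1,\dots,M\}^\ell$ and $v\in\{\pm1\}^{\ell\times M}$, let $v_J=(v_{1,J_1},\dots,v_{\ell,J_\ell})$. In *instance $J$*, the array $v$ has density $p(v_J)$ and true class $t_0(v_J)$. The input is $x=(v,1)/\sqrt d$, where $d=\ell M+1$.

**Lemma 9.** *Suppose $5M^{-s/4}+20QM^{-s}/\zeta^2\le1/2$. Then every SQ algorithm that makes at most $M^{s/4}$ queries of tolerance $M^{-s/4}$ has $\mathbb E\operatorname{err}(h)>\zeta/4$ on some instance $J$, for some valid answers.*

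The proof is in Appendix A. The gadget for (a) encodes a parity by slabs, as is customary for intersections of halfspaces (see Klivans and Sherstov, 2007). The gadget for (b) uses a class with uninformative labels to conceal the input distribution. Uninformative labels play a similar role in Chen et al. (2020) and Diakonikolas et al. (2025). For (b) we also need the following result.

**Theorem 10 (Sherstov, 2013, Theorem 1, with the halfspaces of Theorem 5.1).** *There is a constant $c\in(0,1)$ such that, for all large $b$, some intersection of two halfspaces on $\{\pm1\}^b$, with integer coefficients of size $2^{O(b)}$, is not the sign of any polynomial of degree less than $cb$.*

**Proof of Theorem 8.** In both parts $M=1/\theta$, and $C$ has rank two.

(a) Let $\ell=r+1$ and index the classes by $0,\dots,\ell$. Take $p\equiv1$, let $t_0$ count the coordinates equal to $-1$, and set $a_q=(-1)^q(1+q/\ell)/2$. Then $a_{t_0}$ is the parity of all $\ell$ coordinates times an affine function. So the gadget has order $\ell-1=r$, and $\zeta\ge1/(2Q)$.

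Any two columns are at distance at least $1/(\sqrt2\ell)$. The nonzero rows of $c_0$ and $c_1$ form a $2\times2$ matrix with determinant at least $1/2$ and norm at most $\sqrt2$. So the second singular value of $C$ exceeds $1/3$, and Assumption 2 holds.

The scores $q\,t_0-q^2/2$ are affine functions whose coefficient vectors have norm at most $\ell^2$. The score of class $t_0$ exceeds that of class $q\neq t_0$ by $(t_0-q)^2/2\ge1/2$. After normalization the margin is at least $1/(2\ell^2\sqrt{2\ell M})\ge1/M$. Since $M\ge(20Q)^5$, we have $d\le M^2$ and $\zeta/4\ge\theta$, and Lemma 9 applies.

(b) Let $\{f_1>0\}\cap\{f_2>0\}$ be the intersection of Theorem 10, and let $s=\lceil cb\rceil$. After shifting and rescaling, we may assume that $f_1$ takes odd integer values and $f_2$ takes nonzero even values. By Gordan's theorem of the alternative, there is a nonzero function $\phi$ on $\{\pm1\}^b$ that is orthogonal to all polynomials of degree less than $s$, nonnegative on the intersection, and nonpositive elsewhere.

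The gadget lives on pairs $(v,u)\in\{\pm1\}^b\times\{\pm1\}^s$, so $\ell=b+s\le2b$. Let $H=1+\max_{i,v}|f_i(v)|$. Define $t_0$ by the four affine scores
$$0,\qquad-f_1(v),\qquad-f_2(v),\qquad H\big(2\,|\{i:u_i=-1\}|-1\big).$$
The best score always leads by at least $1$. Class $4$ is the set where $u\ne\mathbf 1$. On the set $u=\mathbf 1$, class $1$ is the intersection. Take $(a_1,a_2,a_3,a_4)=(1,-1,-\frac12,0)$. Two of the columns are $e_1$ and $e_2$, and all pairwise distances exceed $1/3$, so Assumption 2 holds.

The function $\lambda(v)=\phi(v)/a_{t_0(v,\mathbf 1)}$ is nonnegative. Scale $\phi$ so that $\max\lambda=1$, and put
$$p(v,u)=1+(\lambda(v)-1)\prod_{i=1}^su_i\ \in[0,2].$$
Every character in the Fourier expansion of $p-1$ contains all $s$ variables $u_i$. Moreover $p\cdot a_{t_0}=\mathbf 1[u=\mathbf 1]\,\phi(v)$, and every character of this function contains at least $s$ variables $v_i$. So the gadget has order $s$. A point $(v,\mathbf 1)$ with $\lambda(v)=1$ shows that $\zeta\ge2^{-2b-1}$.

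Take $M=2^{c'b}$ for a sufficiently large integer constant $c'$. The normalized margin is at least $2^{-O(b)}/\sqrt{2\ell M}\ge1/M$. We also have $d\le M^2$, $\zeta/4\ge\theta$ and $s=\Omega(\log M)$. Lemma 9 applies for all large $b$. ∎

## 5. Conclusion

Under a margin, a multiclass linear classifier can be learned from confused labels in quasi-polynomial time without knowing the confusion matrix, without inverting it, and without a bound on the noise rate. The time depends on the matrix through its corank and its conditioning. For SQ algorithms, in the worst case over matrices of a given corank, the restriction to polylogarithmic corank is necessary, and so is superpolynomial time at corank two.

Two questions remain open. The first is whether polynomial time suffices for every unknown matrix with $r\le1$, a case that our lower bounds do not exclude. The second is whether the margin assumption can be removed for unknown invertible matrices, as Blum et al. (1996) did for two classes.

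## Appendix A. Hiding a Gadget

**Proof of Lemma 9.** We combine the Fourier argument of Blum et al. (1994) with the block structure of Sherstov (2011). Only two labels are ever observed, and we encode them by $\xi\in\{\pm1\}$. Let $\mathbb E_0$ denote expectation when $(v,\xi)$ is uniform, and $\mathbb E_J$ expectation in instance $J$.

The density of instance $J$ with respect to the uniform law is $1+F(v_J,\xi)$, where
$$F=(p-1)+\xi\,p\,a_{t_0}.$$
We have $\mathbb E_0F^2\le1+4=5$. Index the Fourier coefficients of $F$ by $S\subseteq\{1,\dots,\ell\}$ and by the exponent $e\in\{0,1\}$ of $\xi$. They vanish for $|S|<s$. With $S_J=\{(i,J_i):i\in S\}$, every query $\varphi$ satisfies
$$\mathbb E_J\varphi-\mathbb E_0\varphi=\sum_{|S|\ge s}\ \sum_{e\in\{0,1\}}\hat F(S,e)\,\hat\varphi(S_J,e).$$
A fixed set of coordinates can equal $S_J$ for only one $S$. If $|S|\ge s$, it does so for at most a fraction $M^{-s}$ of the indices $J$. The Cauchy–Schwarz inequality and Parseval's identity therefore give
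$$\frac1{M^\ell}\sum_J(\mathbb E_J\varphi-\mathbb E_0\varphi)^2\le5M^{-s}.\tag{7}$$

Let the oracle answer $\mathbb E_0\varphi$ whenever this is valid, and $\mathbb E_J\varphi$ otherwise. Fix the random bits of the algorithm and consider the run in which every answer is $\mathbb E_0\varphi$. The queries of this run and its output $h_0$ do not depend on $J$. By (7) and Markov's inequality, the actual run differs from it for at most a fraction $M^{s/4}\cdot5M^{-s}\cdot M^{s/2}=5M^{-s/4}$ of the indices $J$.

Suppose that $\operatorname{err}(h_0)\le\zeta/2$ in instance $J$. Let $q$ attain the maximum in the definition of $\zeta$, and let $y$ be the value of $h_0$ that the optimal permutation sends to $q$. The function $\varphi_y=\xi\,\mathbf 1[h_0=y]$ has $\mathbb E_0\varphi_y=0$, whereas
$$|\mathbb E_J\varphi_y|=\big|\mathbb E_J\big[a_{t_0}\mathbf 1[h_0=y]\big]\big|\ge\zeta-\operatorname{err}(h_0)\ge\zeta/2 .$$
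By (7) and a union bound over $y$, this happens for at most a fraction $20QM^{-s}/\zeta^2$ of the indices $J$.

So for every choice of the random bits, the error exceeds $\zeta/2$ for at least half of the indices $J$. Averaging over the random bits gives an index $J$ with expected error greater than $\zeta/4$. ∎
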